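# Capacity Limits of Worst-Case Robust Precoding in Downlink MISO Systems with Many Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust downlink designs guarantee a quality of service for all channels in a ball around each user's estimate. We ask how much more an arbitrary coding scheme could guarantee when the channel errors stay fixed during transmission. For arbitrary estimates and radii, we give an explicit achievable rate region and a converse. They agree up to a vanishing average loss per user as the number of users $K$ grows, provided that all error-to-noise ratios tend to infinity but are $o(K^{1/4})$, and that the logarithms of the signal-to-noise ratios are $o(\sqrt K)$. In this regime, the linear mean square error (MSE) design of Vučić and Boche cannot be improved by any code if the estimates are orthogonal. For Rayleigh estimates, we determine the largest tolerable error in the limit of many users followed by high power. With as many users as antennas and a small MSE target $\mu$, the linear design tolerates a squared error radius asymptotic to $\pi^2\mu^3/12$. The best code with the same guaranteed rate tolerates $\mu/e$.**

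***Index Terms*—Multiuser multiple-input single-output (MISO) systems, robustness, compound broadcast channel, capacity region, reverse water-filling.**

## I. Introduction

A multi-antenna base station (BS) relies on channel estimates to separate its users. In the worst-case approach, the true channels are only known to lie in bounded sets around the estimates, and one transmission strategy must serve all of them. For balls, Vučić and Boche [1] showed that the best linear transceiver under individual MSE constraints is the solution of a semidefinite program (SDP). They also studied numerically how large the balls can become before the targets are infeasible.

Their solution is optimal within its architecture. However, a BS could also presubtract interference, align it with structured codes, or let the receivers decode part of it. To know how far the design of [1] can be improved, one needs a converse that covers all these possibilities. This is the capacity problem for a compound broadcast channel, and we address it for systems with many users that are limited mainly by the channel errors.

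### A. Related Work and Contributions

Botros Shenouda and Davidson [2] obtained the robust SDP in parallel with [1] and extended it to presubtraction. Joudeh and Clerckx [3] showed that rate splitting removes the saturation of the rates at high power. These works optimize specific schemes.

For the compound channel, the degrees of freedom with finitely many states were studied in [4]–[6], and capacity is known under a degradedness assumption [7]. Inner and outer bounds for two users are given in [8]. The converse of Davoodi and Jafar [9] concerns degrees of freedom for channel sequences with bounded densities. We know of no published result that determines the capacity per user for static errors in balls. Our contributions are as follows:

- For every matrix of estimates, we bound the capacity region from both sides by one explicit expression (Theorems 1 and 2). The gap per user vanishes in the regime described in the abstract.
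- The converse identifies a least favorable error. It consists of a deterministic attenuation and a random part whose covariance has the same shape for all users.
- We compare the design of [1] with this limit. It is asymptotically optimal for orthogonal estimates in the same regime. For Rayleigh estimates, we compute both tolerance thresholds in the limit of many users followed by high power (Theorem 3).

Achievability uses Marton's coding [10, Ch. 8], with a choice of parameters that our converse shows to be asymptotically optimal. The converse reduces the problem to the perfectly known channel solved in [11], [12].

The main tool in this reduction is a Gaussian approximation of the interference, with an error per symbol that does not depend on the blocklength. It is related to the conditional central limit theorems of Reeves [13], but here a single projection is reused over the whole block. Its proof borrows the idea of conditioning on a random number of observations [14], [15], and the idea that an almost additive score must be almost linear (see [16]). The change of measure in Section IV-C follows the smoothing method of [17].

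### B. Notation

Channels and codewords are row vectors. The conjugate transpose and the pseudoinverse are $(\cdot)^*$ and $(\cdot)^\dagger$. The leading $j\times j$ block of $W$ is $W_{[j]}$, and $\|\cdot\|$ is the Euclidean or the spectral norm. Scalar functions act on Hermitian matrices through their eigenvalues. Logarithms are natural, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. Entropy, mutual information and relative entropy are $\mathsf H$, $\mathsf I$ and $\mathsf D$.

### C. Outline of the Paper

Section II introduces the model. Sections III and IV contain the achievable rates and the converse. Section V compares them with linear precoding, and Section VI concludes the paper. The Gaussian approximation is proved in Appendix A.

## II. System Model

The BS has $M$ antennas and serves $K$ users. It knows a matrix $\hat H$ with rows $\hat h_k$, and radii $\varepsilon_k>0$. It maps independent uniform messages $m_k\in\{1,\dots,\lceil e^{nR_k}\rceil\}$ to $X\in\mathbb C^{M\times n}$. User $k$ receives

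$$y_k=h_kX+z_k,\qquad \|h_k-\hat h_k\|\le\varepsilon_k, \tag{1}$$

where $z_k\sim\mathcal{CN}(0,\sigma_k^2I)$, $\sigma_k>0$, and $h_k$ is constant over the block. We normalize the total power to $K$, so that $\mathrm E\|X\|_F^2\le nK$. High power thus corresponds to small $\sigma_k$.

A rate vector is achievable if the average error probabilities can be made to vanish as $n\to\infty$, uniformly over the channels in (1). Receivers may know their channels. For $\alpha\in[0,1]^K$, let $C_\alpha$ be the supremum of $\sum_k\alpha_kR_k$ over achievable vectors. These numbers determine the capacity region.

The linear design of [1] looks for a precoder $G$ and equalizers $f_k>0$ such that

$$\|h_kG-f_k\mathbf e_k^T\|^2+\sigma_k^2\le\mu_kf_k^2\quad\text{for all } k \text{ and all } h_k \text{ in (1)}, \tag{2}$$

where $\mathbf e_k$ is a standard basis vector. It uses the power $\|G\|_F^2$. By [1, Th. 4], it guarantees the signal-to-interference-plus-noise ratio $1/\mu_k-1$, which corresponds to the rate $\log(1/\mu_k)$.

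Projecting the transmit signal onto the range of $\hat H^*$ does not increase the power, and has the same effect as replacing each error by its projection. Antenna directions outside this range can therefore be added or removed freely, and we assume $M=K$ in the proofs.

## III. An Achievable Rate Region

Let $A=\hat H\hat H^*$. Number the users so that $\alpha_1\ge\dots\ge\alpha_K$, and put $\alpha_{K+1}=0$. For $Z\succeq0$ with $W=A+Z\succ0$, let $W=LL^*$ be the Cholesky factorization and $f_k=L_{kk}$. Then

$$\sum_k\alpha_k\log f_k^2=\sum_j(\alpha_j-\alpha_{j+1})\log\det W_{[j]}, \tag{3}$$

which is concave in $W$. For a positive vector $\tau$, define

$$\Psi_\alpha(\tau)=\sup_Z\ \sum_{k=1}^K\alpha_k\log\frac{f_k^2}{\tau_k+Z_{kk}}. \tag{4}$$

We write $\varepsilon^2$ and $\sigma^2$ for the vectors with entries $\varepsilon_k^2$ and $\sigma_k^2$.

*Theorem 1:* For every such $Z$ and every ordering of the users, the rates

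$$R_k=\log^+\frac{f_k^2}{\varepsilon_k^2+\sigma_k^2+Z_{kk}} \tag{5}$$

can be approached without channel knowledge at the receivers. In particular, $C_\alpha\ge\Psi_\alpha(\varepsilon^2+\sigma^2)$.

*Proof:* Let $u=\hat Hx+z$, with independent $x\sim\mathcal{CN}(0,I)$ and $z\sim\mathcal{CN}(0,Z)$. The vector $\bar x=\mathrm E[x|u]=\hat H^*W^{-1}u$ has power at most $K$. By Jensen's inequality,

$$\mathrm E|h_k\bar x-u_k|^2\le\mathrm E|h_kx-u_k|^2=\|h_k-\hat h_k\|^2+Z_{kk}. \tag{6}$$

Fix $\eta>0$. Below, $o(1)$ denotes terms that vanish with $\eta$. Give each message of user $k$ a bin of independent $\mathcal{CN}(0,W_{kk}I_n)$ codewords, with bin rate

$$R_k'=\log(W_{kk}/f_k^2)+\eta=\mathsf I(u_k;u_1,\dots,u_{k-1})+\eta .$$

Apply the covering lemma [10, Lemma 3.3] successively to finely quantized versions of $u_1,\dots,u_K$. With probability tending to one, the bins of the actual messages contain codewords, forming the rows of a matrix $U$, with $UU^*/n=W+o(1)$. The BS sends $(1-o(1))\hat H^*W^{-1}U$, or zero if the search fails, so that $\|X\|_F^2\le nK$.

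Let $v_k$ be the denominator in (5). Receiver $k$ looks for a codeword of squared norm at least $n(W_{kk}-o(1))$ within squared distance $n(v_k+o(1))$ of $y_k$. By (6), the selected codeword passes this test with probability tending to one.

Codewords in the other bins are independent of $y_k$. The decoding ball has volume at most $(\pi e(v_k+o(1)))^n$, and the codeword density at admissible norms is at most $(\pi eW_{kk}-o(1))^{-n}$. Decoding therefore succeeds if $R_k+R_k'<\log(W_{kk}/v_k)-o(1)$. This gives (5), since users with zero rate need not decode.

These estimates hold simultaneously on a finite $\eta$-net of each ball. Moving to the nearest net point changes $y_k$ by at most $\eta\sqrt{nK}$, which is absorbed by the margins in the decoding radius. Hence one code works for all channels. ∎

With $G=\hat H^*(L^*)^{-1}$, inequality (6) yields (2) with $f_k\mathbf e_k^T$ replaced by the $k$th row of $L$. Thus (5) is a closed-form family of designs with presubtraction, in the sense of [2].

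## IV. A Converse for Arbitrary Codes

Define

$$\rho=\max\Big\{1,\ \max_k\frac{\varepsilon_k^2}{\sigma_k^2}\Big\},\qquad \ell=\max_k\log\Big(2+\frac{2K(\|\hat h_k\|+\varepsilon_k)^2}{\sigma_k^2}\Big).$$

*Theorem 2:* There is an absolute constant $c$ such that, if $K\ge2^{14}\rho^4$, then for every $\hat H$ and every $\alpha\in[0,1]^K$,

$$C_\alpha\le\Psi_\alpha(\varepsilon^2)+K\Delta,\qquad \Delta=c\Big[\Big(\frac{\rho^4}{K}\Big)^{1/14}+\frac{\ell}{\sqrt K}\Big]. \tag{7}$$

It is immediate from (4) that $\Psi_\alpha(\varepsilon^2)\le\Psi_\alpha(\varepsilon^2+\sigma^2)+\sum_k\log(1+\sigma_k^2/\varepsilon_k^2)$. The minimax theorem, applied over $\alpha\in[0,1]^K$, then gives the following interpretation. For every achievable $R$, the closed convex hull of the vectors (5) contains a vector $\tilde R$ with

$$\frac1K\sum_k(R_k-\tilde R_k)_+\le\Delta+\frac1K\sum_k\log\Big(1+\frac{\sigma_k^2}{\varepsilon_k^2}\Big). \tag{8}$$

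The right-hand side vanishes if

$$\min_k\varepsilon_k^2/\sigma_k^2\to\infty,\qquad\rho=o(K^{1/4}),\qquad\ell=o(\sqrt K). \tag{9}$$

Some upper limit on the power is necessary. For fixed $K$ and $\varepsilon_k<\|\hat h_k\|$, time division gives unbounded rates as $\sigma_k\to0$.

In the proof, we may assume that all $\alpha_k>0$. Indeed, since $f_k^2\le W_{kk}$, replacing each $\alpha_k$ by $\max\{\alpha_k,\eta\}$ increases $\Psi_\alpha(\varepsilon^2)$ by at most $\eta\sum_k\log^+(\|\hat h_k\|^2/\varepsilon_k^2)$.

### A. A Least Favorable Channel

Consider a broadcast channel with perfectly known rows $h_k'$, noise variances $b_k$, and input constraint $\mathrm E\,x^*\Sigma x\le1$, where $\Sigma\succ0$. By [11] and uplink-downlink duality [12], its largest weighted sum rate is

$$C_\alpha'=\max_{q\ge0,\ \sum q_kb_k\le1}\ \sum_j(\alpha_j-\alpha_{j+1})\log\det\Big(I+\Sigma^{-1}\sum_{k\le j}q_kh_k'^*h_k'\Big). \tag{10}$$

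*Lemma 1:* For $0<\zeta\le1/2$, there are rows $h_k'$ and a matrix $\Sigma\succ0$ of unit trace such that, with $b_k=\varepsilon_k^2-\|h_k'-\hat h_k\|^2$,

$$b_k\ge\frac{\zeta\varepsilon_k^2}{2},\qquad\|\Sigma\|\le\frac2{\zeta K},\qquad C_\alpha'\le\Psi_\alpha(\varepsilon^2)+2\zeta K. \tag{11}$$

*Proof:* Put $e_k=\varepsilon_k^2+Z_{kk}$, and let $Z$ maximize $\sum_k[\alpha_k\log f_k^2-(\alpha_k+\zeta)\log e_k]$. A maximizer exists, because the objective tends to $-\infty$ when $Z$ grows without bound or $W$ becomes singular. Let

$$w_k=\frac{\alpha_k+\zeta}{e_k},\qquad D=\mathrm{diag}(w),\qquad\Lambda=(L^*)^{-1}\mathrm{diag}(\alpha)L^{-1}.$$

The gradient of (3) is $\Lambda$. The optimality conditions are therefore $\Lambda\preceq D$ and $(D-\Lambda)Z=0$. Define

$$H'=(I-D^{-1}\Lambda)\hat H,\qquad N=\hat H^*(\Lambda-\Lambda D^{-1}\Lambda)\hat H,\qquad\Sigma=\frac{N+\zeta I}{\mathrm{Tr}\,N+\zeta K}.$$

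From $0\prec\Lambda\preceq D$ and $\Lambda\preceq W^{-1}$, we get $0\preceq N\preceq I$. This proves the bound on $\|\Sigma\|$. Also, $Nx=0$ implies $\Lambda H'x=0$, so $H'$ vanishes on the kernel of $N$. For $q\ge0$, put

$$F(q)=\sum_j(\alpha_j-\alpha_{j+1})\log\det\Big(I+N^\dagger\sum_{k\le j}q_kh_k'^*h_k'\Big).$$

This function is smooth, concave and nondecreasing.

For a zero-mean random pair $(x,u)$ with $\mathrm{Cov}(u)\succ0$, let $f_k(u)$ be the diagonal entries of the Cholesky factor of $\mathrm{Cov}(u)$, and define

$$\mathcal L_q(x,u)=\sum_k\alpha_k\log f_k(u)^2-\sum_kq_k\mathrm E|h_k'x-u_k|^2-\mathrm E\,x^*Nx .$$

We claim that, for $q>0$,

$$\max_{x,u}\mathcal L_q(x,u)=F(q)+\sum_k\alpha_k\Big(\log\frac{\alpha_k}{q_k}-1\Big). \tag{12}$$

To see this, write $u=\tilde Ls$ with $\tilde L$ lower triangular and $\mathrm{Cov}(s)=I$. We may take $x=\sum_jg_js_j$, since a component uncorrelated with $s$ can only lower $\mathcal L_q$. The best entries below the diagonal are $\tilde L_{kj}=h_k'g_j$. With $N_j=N+\sum_{k<j}q_kh_k'^*h_k'$, the remaining penalty for column $j$ is

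$$\min_{g_j}\big\{g_j^*N_jg_j+q_j|h_j'g_j-\tilde L_{jj}|^2\big\}=\frac{q_j\tilde L_{jj}^2}{1+q_jh_j'N_j^\dagger h_j'^*}.$$

Maximizing over $\tilde L_{jj}$ gives (12), because $F(q)=\sum_j\alpha_j\log(1+q_jh_j'N_j^\dagger h_j'^*)$.

Next, direct expansion shows that

$$\|D^{1/2}(H'x-u)\|^2+x^*Nx=u^*\Lambda u+(u-\hat Hx)^*(D-\Lambda)(u-\hat Hx).$$

By concavity of (3), the expression $\sum_k\alpha_k\log f_k(u)^2-\mathrm E\,u^*\Lambda u$ is largest when $\mathrm{Cov}(u)=W$. Hence $\mathcal L_w$ is maximized by the pair with $u=\hat Hx+z$ from the proof of Theorem 1, for which $(D-\Lambda)z=0$. For this pair, $\mathrm E|h_k'x-u_k|^2=e_k-b_k$. Inserting it into (12) gives

$$F(q)\ge\sum_k\alpha_k\Big(1+\log\frac{f_k^2q_k}{\alpha_k}\Big)-\sum_kq_k(e_k-b_k)-\mathrm{Tr}\,N, \tag{13}$$

with equality at $q=w$. The gradients of the two sides therefore agree at $w$, so $\partial_kF(w)=b_k-\zeta/w_k$. Since $F$ is nondecreasing, $b_k\ge\zeta/w_k\ge\zeta\varepsilon_k^2/2$.

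Finally, $(N+\zeta I)^{-1}\preceq N^\dagger$ on the range of $N$. After rescaling $q$, (10) is thus at most the maximum of $F(q)$ subject to $\sum q_kb_k\le\mathrm{Tr}\,N+\zeta K$. For such $q$, concavity and the equality in (13) give

$$
\begin{aligned}
F(q)&\le F(w)-\sum_kw_kb_k+\mathrm{Tr}\,N+2\zeta K\\
&=\sum_k\alpha_k\log\frac{f_k^2}{e_k}+\sum_k\alpha_k\log\Big(1+\frac\zeta{\alpha_k}\Big)+\zeta K\le\Psi_\alpha(\varepsilon^2)+2\zeta K.\qquad∎
\end{aligned}
$$

### B. Gaussian Approximation of the Interference

We will spend the remaining error budget $b_k$ on a random error with covariance proportional to $\Sigma$. The resulting interference depends on the messages and may inherit the structure of the code. The next lemma shows that a small amount of side information removes both difficulties.

*Lemma 2:* Let $\mathsf X$ be a real random $d\times n$ matrix with finitely many values, where $d\ge81$ and $\mathrm E\|\mathsf X\|_F^2\le pn$. For every integer $t\ge1$, there is a noisy observation $S$ of $\mathsf X$ with

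$$\mathsf I(\mathsf X;S)\le2t\sqrt d\,pn \tag{14}$$

and the following property. Let $\Omega$ be conditionally independent of $S$ given $\mathsf X$. Independently of $(\Omega,\mathsf X,S)$ and of each other, draw $z\sim\mathcal N(0,2I_n)$, and $g\sim\mathcal N(0,I_d)$ conditioned on $\|g\|^2\le d$. Put $y=g\mathsf X+z$ and $C_S=\mathrm E[\mathrm{Cov}(y|S,g)\,|\,S]$. Then

$$\mathrm E\,\mathsf D\big(P_{y|\Omega,S,g}\,\big\|\,\mathcal N(g\,\mathrm E[\mathsf X|S],C_S)\big)\le13n\sqrt{\frac{p+2}{t}}+\frac{2\,\mathsf I(\Omega;\mathsf X)}{t\sqrt d}. \tag{15}$$

*Proof:* See Appendix A. ∎

The event $\|g\|^2\le d$ has probability at least $1/2$. Conditioning on it therefore at most doubles the expectation of a nonnegative variable. The conditioned vector has covariance $\kappa I$ with $1-\sqrt{2/d}\le\kappa\le1$, since $d(1-\kappa)\le\mathrm E|\chi_d^2-d|\le\sqrt{2d}$.

### C. Proof of Theorem 2

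Put $\zeta=(\rho^4/K)^{1/14}\le1/2$ and $t=\lceil\rho/\zeta^5\rceil$, and take $h_k'$, $b_k$ and $\Sigma$ from Lemma 1. Consider a code for an achievable rate vector, with error probabilities at most $P_e$. The single-user capacity bound gives $\mathsf H(m_k)\le n\ell$.

*1) Choice of the channels.* Let $\gamma\sim\mathcal{CN}(0,I_K)$ be conditioned on $\|\gamma\|^2\le K$. It is drawn once for the whole block. Set

$$h_k=h_k'+c_k\gamma\Sigma^{1/2},\qquad c_k^2=(1-\zeta)b_k.$$

Without the conditioning, $\|h_k-\hat h_k\|^2$ has mean $\varepsilon_k^2-\zeta b_k$ and variance at most $(2b_k\varepsilon_k^2+b_k^2)\|\Sigma\|$. By (11) and Chebyshev's inequality, the conditioned channel leaves its ball with probability at most $20/(\zeta^4K)\le20/\sqrt K$. Fano's inequality gives

$$\mathsf H(m_k|y_k,\gamma)\le\log2+(P_e+20/\sqrt K)\,n\ell. \tag{16}$$

*2) Side information.* Since $\sigma_k^2/c_k^2\ge1/\rho$, we can split the noise into independent parts and write

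$$y_k/c_k=U_k+T,\qquad U_k=h_k'X/c_k+z_k',\qquad T=\gamma\Sigma^{1/2}X+z''.$$

Here $z''$ has variance $1/(2\rho)$ per entry, and $z_k'$ has variance at least $\sigma_k^2/(2c_k^2)$. Only the marginal channel of each user matters, so one $T$ can serve all users. The variable $\Omega_k=(m_k,U_k)$ satisfies $\mathsf I(\Omega_k;X)\le2n\ell$.

Apply Lemma 2 to the real representation of $\sqrt{8\rho}\,T$, with $g=\sqrt2(\Re\gamma,\Im\gamma)$. The matrix $\mathsf X$ has size $2K\times2n$ and $\|\mathsf X\|_F^2=8\rho\,\mathrm{Tr}(X^*\Sigma X)$, so we can take $p=8\rho/\zeta$. Put

$$\bar X=\mathrm E[X|S],\qquad\Gamma=\mathrm E[(X-\bar X)^*\Sigma(X-\bar X)\,|\,S].$$

As $\gamma$ is circularly symmetric, the Gaussian law in (15) corresponds to $\mathcal{CN}(\bar T,C)$, where

$$\bar T=\gamma\Sigma^{1/2}\bar X,\qquad C=I/(2\rho)+\kappa\Gamma,\qquad\kappa\ge1-K^{-1/2}.$$

Let $\delta_k$ be the left-hand side of (15) for $\Omega=\Omega_k$. Using $\sqrt K=\rho^2/\zeta^7$, $(p+2)/t\le10\zeta^4$ and $t\zeta\ge1$, we obtain, with absolute constants,

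$$\mathsf I(m_1,\dots,m_K;S)=O(nK\zeta),\qquad\delta_k/\zeta=O(n\zeta+n\ell/\sqrt K). \tag{17}$$

*3) Replacement by independent noise.* Given $S$, let $B$ and $B'$ be independent $\mathcal{CN}(0,C)$ vectors, independent of all other variables. For $\phi\ge0$, Borell's reverse hypercontractive inequality [18], with exponents $0$ and $\zeta$, states that

$$\mathrm E_B\log\mathrm E_{B'}\phi\big(\sqrt{1-\zeta}\,B+\sqrt\zeta\,B'\big)\ge\zeta^{-1}\log\mathrm E_B\,\phi(B)^\zeta. \tag{18}$$

By the variational formula for relative entropy, the right-hand side is at least $\mathrm E_P\log\phi-\zeta^{-1}\mathsf D(P\|P_B)$ for every law $P$.

Let $Q(\cdot|y,S,\gamma)$ be the posterior law of $m_k$ given $y_k/c_k=y$, $S$ and $\gamma$. Condition on $(\Omega_k,S,\gamma)$. Choose $\phi(v)=Q(m_k|U_k+\bar T+v,S,\gamma)$, and let $P$ be the conditional law of $T-\bar T$.

Put $\tilde y_k=U_k+\sqrt{1-\zeta}\,B$. The inner expectation on the left of (18) is the value at $m_k$ of a probability distribution determined by $(\tilde y_k,S,\gamma)$. After averaging, the left-hand side is therefore at most $-\mathsf H(m_k|\tilde y_k,S,\gamma)$. Since $\gamma$ is independent of $(m_k,\tilde y_k,S)$, we conclude that

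$$\mathsf H(m_k|\tilde y_k,S)\le\mathsf H(m_k|y_k,S,\gamma)+\delta_k/\zeta. \tag{19}$$

*4) Reduction to the known channel.* Fix a value of $S$, and let $X'=\sqrt\kappa\,(X-\bar X)C^{-1/2}$. Then

$$\mathrm E[\mathrm{Tr}(X'^*\Sigma X')\,|\,S]=\kappa\,\mathrm{Tr}(\Gamma C^{-1})\le n.$$

Moreover, $\tilde y_k$ is a degraded version of $h_k'X'$ plus white Gaussian noise of variance $\chi b_k$, where $\chi=\kappa(1-\zeta)^2$. By (10), the latter channel has weighted sum capacity at most $C_\alpha'+K\log(1/\chi)$.

Regard $n$ channel uses as one symbol, and use the messages, with their conditional law, as auxiliary variables. Successive Marton coding [10, Ch. 8] achieves the rates $[\mathsf I(m_k;\tilde y_k)-\mathsf I(m_k;m_1,\dots,m_{k-1})]_+$ computed under this law. Their weighted sum cannot exceed the capacity. Averaging over $S$ gives

$$\sum_k\alpha_k\big[\mathsf I(m_k;\tilde y_k|S)-\mathsf I(m_k;m_1,\dots,m_{k-1}|S)\big]\le nC_\alpha'+nK\log(1/\chi).$$

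Since the messages are independent,

$$\sum_k\big[\mathsf I(m_k;S)+\mathsf I(m_k;m_1,\dots,m_{k-1}|S)\big]=\mathsf I(m_1,\dots,m_K;S).$$

Using $\alpha_k\le1$, $\log(1/\chi)=O(\zeta)$, (11) and (17), we get

$$\sum_k\alpha_k\mathsf I(m_k;\tilde y_k,S)\le n\Psi_\alpha(\varepsilon^2)+O(nK\zeta).$$

On the other hand, (16), (17) and (19) give

$$\mathsf I(m_k;\tilde y_k,S)\ge nR_k-\log2-nP_e\ell-O(n\zeta+n\ell/\sqrt K).$$

Dividing by $n$ and letting $n\to\infty$ and $P_e\to0$ proves (7). ∎

## V. Comparison with Linear Precoding

### A. Orthogonal Estimates

Suppose that the estimates are nonzero and orthogonal, with arbitrary norms. The precoder with columns $\hat h_k^*/\|\hat h_k\|$ and the equalizers $f_k=\|\hat h_k\|$ satisfy (2) with $\mu_k=(\varepsilon_k^2+\sigma_k^2)/\|\hat h_k\|^2$. On the other hand, (4) gives

$$\Psi_\alpha(\varepsilon^2)\le\sum_k\alpha_k\log^+(\|\hat h_k\|^2/\varepsilon_k^2).$$

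By Theorem 2, in the regime (9) no code improves on the SDP of [1] by more than a vanishing average rate per user.

### B. Rayleigh Estimates

We first simplify (4) for the sum rate. Let $\psi(x)=\min\{x,1\}+\log^+x$, which is concave and differentiable. For every $\hat H$,

$$\Psi_{\mathbf 1}(\tau)=\sup_{w>0}\Big\{\mathrm{Tr}\,\psi\big(\hat H^*\mathrm{diag}(w)\hat H\big)-\sum_kw_k\tau_k\Big\}. \tag{20}$$

To verify this, apply $-\log v=\max_w(\log w-wv+1)$ to each denominator in (4). For fixed $D=\mathrm{diag}(w)$, the best $Z$ raises all eigenvalues of $D^{1/2}AD^{1/2}$ that are below one to one, which gives (20).

Now let $\hat H$ have independent $\mathcal{CN}(0,1/M)$ entries, with $K/M\to\beta\in(0,1]$. Let $\lambda(x)$, $0<x<1$, be the increasing quantile function of the Marchenko–Pastur law, which is the limiting eigenvalue distribution of $A$ [19]. For $0<\mu<1$, define

$$E_{\rm lin}(\mu)=\int_0^\mu\lambda(x)\,dx,\qquad E_{\rm cod}(\mu)=\int_0^1\min\{\lambda(x),\theta_\mu\}\,dx, \tag{21}$$

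where $\theta_\mu$ solves $\int_0^1\log^+(\lambda(x)/\theta_\mu)\,dx=\log(1/\mu)$. The second expression is the reverse water-filling distortion of a Gaussian source with spectrum $\lambda$.

*Theorem 3:* Fix a common radius $\varepsilon>0$, a common noise variance $\sigma^2>0$ and a target $\mu\in(0,1)$. The following statements hold with probability tending to one.

1. The constraints (2) with $\mu_k=\mu$ are feasible with power $K$ if $\varepsilon^2+\sigma^2<E_{\rm lin}(\mu)$. They are infeasible at every power if $\varepsilon^2>E_{\rm lin}(\mu)$.
2. With power $K$, the common rate $\log(1/\mu)$ is achievable if $\varepsilon^2+\sigma^2<E_{\rm cod}(\mu)$. No code achieves it if $\varepsilon^2>E_{\rm cod}(\mu)$.

*Proof:* The eigenvector matrix $V$ of $A$ can be taken Haar distributed and independent of the eigenvalues, which are bounded with probability tending to one [19]. Concentration on the sphere and a union bound over the rows of $V$ give

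$$\max_k\Big|[\phi(A)]_{kk}-\int_0^1\phi(\lambda(x))\,dx\Big|\to0\quad\text{in probability} \tag{22}$$

for every fixed, locally bounded and piecewise continuous $\phi$.

*Part 1.* After a unitary change of the input, $\hat H=V\mathrm{diag}(s)$. Put $\theta=\lambda(\mu)$, $f_k=\sqrt\theta$ and $G=\mathrm{diag}(q)V^*$, where $q_i=\min\{s_i/\sqrt\theta,\sqrt\theta/s_i\}\le1$. For a channel error $\delta$, the Cauchy–Schwarz inequality gives

$$|V_{ki}(s_iq_i-\sqrt\theta)+\delta_iq_i|^2\le(\theta-s_i^2)_+|V_{ki}|^2+|\delta_i|^2.$$

Summing over $i$ and using (22), we see that every worst-case MSE is at most $\mu+(\varepsilon^2+\sigma^2-E_{\rm lin}(\mu))/\theta+o(1)$.

Conversely, choose $\mu'\in(\mu,1)$ with $E_{\rm lin}(\mu')<\varepsilon^2$. Obtain $H$ from $\hat H$ by deleting the modes with $s_i^2<\lambda(\mu')$. By (22), every row of $H$ lies in its ball. For this channel, the sum of the MSEs is at least

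$$\|\mathrm{diag}(f)^{-1}HG-I\|_F^2\ge K-\mathrm{rank}\,H=(\mu'+o(1))K.$$

*Part 2.* Use Theorem 1 with $W=\max\{A,\theta_\mu\}$. Operator concavity of the logarithm gives $\sum_{k\in J}[\log W]_{kk}\le\log\det W_{JJ}$ for every set $J$ of users, with equality for the full set.

The function $J\mapsto\log\det W_{JJ}$ is submodular. Its base polytope is therefore the convex hull of the vectors $(\log f_k^2)_k$ obtained from all orderings [20]. Time sharing between the orderings thus gives every user at least

$$[\log W]_{kk}-\log(\varepsilon^2+\sigma^2+Z_{kk})=\log\frac1\mu+\log\frac{\theta_\mu}{\theta_\mu+\varepsilon^2+\sigma^2-E_{\rm cod}(\mu)}+o(1).$$

Conversely, choose $\theta>\theta_\mu$ with $\int_0^1\min\{\lambda(x),\theta\}\,dx<\varepsilon^2$. The objective in (20) is concave in $w$. Its tangent at $w_k=1/\theta$ bounds it by

$$\mathrm{Tr}\log^+(A/\theta)+\sum_kw_k\big([\min\{A,\theta\}]_{kk}-\varepsilon^2\big).$$

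By (22), the last sum is nonpositive. Since $\rho$ is fixed and $\ell=O(\log K)$, Theorem 2 bounds the sum capacity per user by $\int_0^1\log^+(\lambda(x)/\theta)\,dx+o(1)$, which is below $\log(1/\mu)$. ∎

### C. Discussion

In the limit $K\to\infty$ followed by $\sigma\to0$, the quantities in (21) are the exact thresholds for $\varepsilon^2$. They can be evaluated for demanding targets, $\mu\to0$.

For $\beta<1$, the smallest limiting eigenvalue is $(1-\sqrt\beta)^2$, and the geometric mean is $e^{-1}(1-\beta)^{1-1/\beta}$. Hence

$$\frac{E_{\rm cod}(\mu)}{E_{\rm lin}(\mu)}\to\frac{(1-\beta)^{1-1/\beta}}{e\,(1-\sqrt\beta)^2}.$$

At the load $\beta=3/4$ of the first example in [1], this is about 15.1 dB.

For $\beta=1$, we have $\lambda(x)\sim(\pi x/2)^2$ near zero, and the geometric mean is $1/e$. Therefore

$$E_{\rm lin}(\mu)\sim\frac{\pi^2}{12}\mu^3,\qquad E_{\rm cod}(\mu)\sim\frac\mu e .$$

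Equivalently, for small errors in a fully loaded system, coding can asymptotically triple the common rate guaranteed by (2), and no code can do more.

## VI. Conclusion

In the regime (9), the capacity region of the MISO downlink with ball uncertainty is given by (4), up to a vanishing average loss per user. A robust design with presubtraction attains it, so rate splitting, alignment and channel knowledge at the receivers give no further gain at this scale. The linear MSE design attains it for orthogonal estimates, but can be far from it for Rayleigh estimates.

The convergence rate in (7) is slow, and the bound is not informative for small systems. Closing the gap (8) at fixed error-to-noise ratios, and extending the converse to ratios above $K^{1/4}$, remain open.

## Appendix A: Proof of Lemma 2

The notation in this appendix is local, and $\|\cdot\|_{L^2}$ is the root mean square norm. Put $m=\lceil t\sqrt d\rceil$, $b=d^{-1/4}\le1/3$, $a=\sqrt{1-b^2}$ and $\eta=\sqrt{n/m}$. We will show that the score of $y$ is almost affine, and deduce that $y$ is almost Gaussian.

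*1) Construction of $S$.* With independent standard Gaussian arrays $g_j$, $\xi_j'$ and $\Xi_i$, let

$$v_j=g_j\mathsf X+\xi_j',\qquad O_i=b\sqrt d\,\mathsf X+\Xi_i,\qquad i,j\ge1.$$

Let $\mathcal F_{j,i}$ consist of the first $j$ pairs $(g_\cdot,v_\cdot)$ and the first $i$ matrices $O_\cdot$. Draw $(j,i)$ independently and uniformly from $\{0,\dots,m-1\}\times\{0,\dots,t-1\}$, and put

$$\mathcal F=(j,i,\mathcal F_{j,i}),\qquad\mathcal F'=(j,i,\mathcal F_{j+1,i}),\qquad S=(j,i,\mathcal F_{j+1,i+1}).$$

An observation in standard Gaussian noise conveys at most half the signal energy in nats. Hence $\mathsf I(\mathsf X;S)\le(m+tb^2d)pn/2$, which implies (14).

Until the end of step 4, let $g$ be an unconditioned standard Gaussian vector. Write $y=v+\xi$ and $v=g\mathsf X+\xi'$, with independent standard Gaussian $\xi$ and $\xi'$. The pair $(g,v)$ can play the role of $(g_{j+2},v_{j+2})$. The chain rule, averaged over $j$, therefore gives $\mathsf I(\Omega;y|S,g)\le\mathsf I(\Omega;\mathsf X)/m$.

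After conditioning on $\|g\|^2\le d$, this accounts for the second term in (15). It remains to bound the divergence of $P_{y|S,g}$ by the first term.

*2) The score is almost additive.* Define

$$\omega(g,y)=\mathrm E[\xi\,|\,\mathcal F,g,y],\qquad\omega_S(g,y)=\mathrm E[\xi\,|\,S,g,y].$$

These are the negative gradients of the corresponding conditional log-densities of $y$. They grow at most linearly in $y$, since $\mathsf X$ has finitely many values.

For fixed indices, the second moment of $\mathrm E[\xi|\mathcal F_{j,i},g,y]$ lies in $[0,n]$ and is nondecreasing in each index. Orthogonality of martingale increments and telescoping give

$$\big\|\mathrm E[\xi|\mathcal F',g,y]-\omega\big\|_{L^2}\le\eta,\qquad\|\omega_S-\omega\|_{L^2}^2\le\frac nm+\frac nt. \tag{23}$$

Write $(g_0,\xi_0',v_0)=(g_{j+1},\xi_{j+1}',v_{j+1})$ and $y_0=v_0+\xi_0$, with a new standard Gaussian $\xi_0$. Let $\mathcal G=(\mathcal F,g_0,y_0,g,y)$. By (23) and the tower property, $\|\mathrm E[\xi|\mathcal G]-\omega(g,y)\|_{L^2}\le\eta$.

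The triples $(g_0,\xi_0',\xi_0)$ and $(g,\xi',\xi)$ are independent standard Gaussian vectors, independent of $(\mathsf X,\mathcal F)$. Mixing them by an orthogonal $2\times2$ matrix preserves their law and the information in $\mathcal G$. The last bound thus holds for every such mixture. By linearity of conditional expectation, whenever $a_1^2+b_1^2=1$,

$$\big\|\omega(a_1g_0+b_1g,\ a_1y_0+b_1y)-a_1\omega(g_0,y_0)-b_1\omega(g,y)\big\|_{L^2}\le3\eta. \tag{24}$$

*3) The score is almost affine in the noise.* Take $a_1=b_1=1/\sqrt2$, and condition on everything except $\xi_0$ and $\xi$. The first term in (24) is then a function of $\bar\xi=(\xi_0+\xi)/\sqrt2$.

Let $\phi_k(\xi_0)$ and $\phi_k'(\xi)$ be the Hermite components of degree $k\ge2$ of $\omega(g_0,y_0)$ and $\omega(g,y)$. The conditional expectation of $(\phi_k(\xi_0)+\phi_k'(\xi))/\sqrt2$ given $\bar\xi$ is $2^{-(k+1)/2}(\phi_k+\phi_k')(\bar\xi)$. The squared distance from the functions of $\bar\xi$ is therefore at least

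$$\tfrac12(1-2^{1-k})\big(\|\phi_k\|_{L^2}^2+\|\phi_k'\|_{L^2}^2\big)\ge\tfrac14\|\phi_k\|_{L^2}^2 .$$

Residuals of different degrees are orthogonal. Summing over $k\ge2$ and averaging, we obtain

$$\|\omega(g_0,y_0)-r-\xi_0\Theta\|_{L^2}\le6\eta. \tag{25}$$

Here the vector $r$ and the $n\times n$ matrix $\Theta$ are the Hermite coefficients of degrees zero and one of $\xi_0\mapsto\omega(g_0,v_0+\xi_0)$. Both are functions of $\mathcal F'$.

*4) The score is almost affine in $y$.* Now use (24) with $(a_1,b_1)=(a,b)$. Put $o=a\xi_0+by$, so that $ay_0+by=av_0+o$ and $a\xi_0=o-by$. Define

$$\varphi(o)=b^{-1}\big[\omega(ag_0+bg,\ av_0+o)-ar-o\Theta\big].$$

The function $\varphi$ is determined by $(\mathcal F',g)$. Inequalities (24) and (25) give

$$\|\omega(g,y)-y\Theta-\varphi(o)\|_{L^2}\le9\eta/b. \tag{26}$$

Given $(\mathsf X,\mathcal F',g)$, the vectors $y$ and $o$ are jointly Gaussian, with covariances $2I$ and $(1+b^2)I$ and cross-covariance $2bI$. By Gebelein's inequality [21], functions of $y$ and of $o$ have correlation at most $\sqrt2\,b<1/2$. Replacing $o$ by a conditionally independent copy $\tilde o$ therefore at most doubles the squared error in (26).

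On the event $\|g\|^2\le d$, such a copy is

$$\tilde o=gO_{i+1}/\sqrt d+(1+b^2-\|g\|^2/d)^{1/2}\xi'',$$

where $\xi''$ is a new standard Gaussian vector. Thus $\bar\varphi=\mathrm E_{\xi''}\varphi(\tilde o)$ is a function of $(S,g)$.

From now on, condition $g$ on this event. Jensen's inequality, (23) and (26) give

$$\mathrm E\|\omega_S-y\Theta-\bar\varphi\|^2\le4\Big(\frac nm+\frac nt+\frac{162n}{mb^2}\Big)\le\frac{656\,n}{t}. \tag{27}$$

*5) From the score to relative entropy.* Let $\tilde y=y-g\,\mathrm E[\mathsf X|S]$ and $J=\mathrm E[\omega_S^T\omega_S|S]$. Given $(S,g)$, both $\omega_S$ and $\tilde y$ have mean zero, and $\mathrm E[\tilde y^T\omega_S|S,g]=\mathrm E[\tilde y^T\xi|S,g]=I$.

Given $S$, the linear regression of $\omega_S$ on $\tilde y$ therefore has residual covariance $\mathcal E=J-C_S^{-1}\succeq0$. Centering given $(S,g)$ can only decrease the error in (27), and $\Theta$ is a function of $S$. Hence $\mathrm E\,\mathrm{Tr}\,\mathcal E\le656n/t$.

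By Stam's inequality [22] and a linear change of variables, a density with Fisher information matrix $J_0$ has differential entropy at least $\frac12\log\det(2\pi eJ_0^{-1})$. Apply this for each $(S,g)$, and average over $g$ using concavity of $\log\det$. This gives

$$\mathrm E\,\mathsf D\big(P_{y|S,g}\,\big\|\,\mathcal N(g\,\mathrm E[\mathsf X|S],C_S)\big)\le\tfrac12\mathrm E\log\det(C_SJ)=\tfrac12\mathrm E\log\det\big(I+\mathcal E^{1/2}C_S\mathcal E^{1/2}\big).$$

Since $\log(1+x)\le\sqrt x$, the last log-determinant is at most the sum of the singular values of $C_S^{1/2}\mathcal E^{1/2}$. This sum is at most $(\mathrm{Tr}\,C_S\cdot\mathrm{Tr}\,\mathcal E)^{1/2}$. Finally, $\mathrm E\,\mathrm{Tr}\,C_S\le(p+2)n$. By the Cauchy–Schwarz inequality, the expected divergence is at most

$$\frac n2\sqrt{\frac{656(p+2)}t}\le13n\sqrt{\frac{p+2}t}.\qquad∎$$
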